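# The Price of Pre-specifying the Tree in Hierarchical Testing

Claude

*Autonomous unpublished manuscript*

**Summary**

Hierarchical testing localises a signal among correlated covariates by reporting a node of a tree that is built before the response is seen. We ask how much data this commitment costs when the tree and the group tests are chosen as well as possible. In a Gaussian linear model with one active variable, suppose that an unrestricted procedure narrows that variable down to $N$ candidates. We show that reaching $O(\Lambda N)$ candidates with a tree multiplies the required sample size by a factor whose exact order, in the worst case over designs, is
$$\frac{\log N}{\log\log\min(N,\Lambda)}.$$
The upper bound holds for every design, uses a new randomised tree, and controls the familywise error rate in finite samples. The lower bound covers all trees, group tests and multiplicity corrections. Below the factor $\log N/\log\log N$, every tree may be left with $p^{1-\varepsilon}$ of the $p$ variables, even when $N$ is fixed and $p\to\infty$.

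**Key words:** Adaptive power; Correlated sampling; Fine-mapping; Group inference; Small-set expansion.

## 1 Introduction

### 1.1 Motivation and Formulation

Guo, Renaux, Bühlmann and Cai (2021) develop a group test for use in hierarchical testing. They cluster the covariates with the dissimilarity $1-\text{correlation}^2$, test from the root downwards, and score the result by its adaptive power, which credits a true discovery $G$ with $1/|G|$. When they obtain large groups, two explanations are possible. The data may be unable to separate the variables, or a small set of plausible variables may be scattered over distant branches of the tree. A better group test cannot repair the second defect. This paper asks how far a better tree can.

We study the basic model of fine-mapping, with a fixed design, a known noise level and at most one active variable. After scaling,
$$y=\theta x_j+\epsilon,\qquad \epsilon\sim N(0,\mathrm I_n), \tag{1}$$
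where $x_1,\dots,x_p$ are arbitrary known unit vectors, $p\ge3$, and both $j\in[p]$ and $\theta\in\mathbb R$ are unknown. Replicating the experiment $K$ times multiplies $\theta^2$ by $K$, so ratios of squared amplitudes are ratios of sample sizes.

A *rule* returns a set $\widehat G\subseteq[p]$, the empty set meaning no discovery. It is *valid* at level $\alpha$ if, for all $(j,\theta)$, it returns a non-empty set containing no active variable with probability at most $\alpha$. A *tree* is a family of subsets of $[p]$ that contains $[p]$ and whose members are pairwise nested or disjoint. A rule is *hierarchical* if it returns either nothing or a node of a tree that does not depend on $y$. The tree may depend on the design and on external randomisation. A hierarchical testing procedure gives such a rule by returning its smallest significant node.

We measure performance by the probability that the adaptive power is at least $1/S$:
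$$\mathrm{Pow}_{j,\theta}(\widehat G;S)=\mathbf{pr}_{j,\theta}(j\in\widehat G,\ |\widehat G|\le S),\qquad \mathrm{Pow}_{\theta}(\widehat G;S)=\frac1p\sum_{j=1}^p\mathrm{Pow}_{j,\theta}(\widehat G;S).$$
The design enters our bounds through
$$d_{jl}^2=1-(x_j^\intercal x_l)^2,\qquad N_j(t)=\sum_{l=1}^p\exp(-t^2d_{jl}^2).$$
The quantity $N_j(t)$ counts the variables that can be confused with $j$ at amplitude $t$. We consider $t^2\ge\log p$, the order at which the maximum test detects that a signal is present. Throughout, $\alpha,\delta\in(0,1/2)$.

### 1.2 Results and Contribution

For $N,\Lambda\ge16$, define
$$\kappa(N,\Lambda)=\frac{\log N}{\log\log\min(N,\Lambda)}.$$
We prove that a sample larger by a factor of order $\kappa(N,\Lambda)$ always suffices for a tree to come within $O(\Lambda)$ of an unrestricted list of size $N$. We also prove that this order is necessary for all large $N$ and all $\Lambda$. There are three consequences.

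1. Matching the unrestricted resolution up to a constant costs a factor of order $\log N$. It depends on the resolution and not on $p$.
2. Reaching resolution $N^{1+o(1)}$ costs a factor of order $\log N/\log\log N$.
3. Below this second threshold a tree can fail almost completely. For any constant $K$, there are designs on which a valid list has bounded size, while no tree gets below $p^{1-\varepsilon}$ variables with $K$ times as many observations.

Section 4 shows that the price is constant for autoregressive correlation, and that it can be infinite when two active variables share a locus.

### 1.3 Literature Comparison

Meinshausen (2008), Mandozzi and Bühlmann (2016) and Guo et al. (2021) study error control or power for a given tree. Sesia et al. (2020) and Organ, Kenney and Gu (2026) control false discovery rates over groups formed from the covariates. Credible sets (Wang et al., 2020) are instead chosen after seeing the response. The closest work is that of Spector and Janson (2022). They argue that pre-specified groups lose power, give an example in which the best partition depends on the law of the response, and report substantial empirical gains from searching over overlapping groups. To our knowledge, no bound on the sample-size cost for the *best* tree was known in either direction.

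Several of our tools are borrowed. The random partition is the correlated sampling scheme of Kleinberg and Tardos (2002), in the tradition of random tree embeddings (Charikar et al., 1998). Lemma 1 is a localised exponential-weights bound in the manner of Catoni (2007), and Proposition 1(a) uses the idea of Pratt (1961). Rounding an estimate to a random partition is also the basis of replicable estimation, where Hopkins et al. (2024) relate its dimension-dependent cost to isoperimetry. Noise stability was used to bound hashing schemes by O'Donnell, Wu and Zhou (2014). Our strongest lower bound uses the $\mathbb Z/2$-homology covers with which Arzhantseva, Guentner and Špakula (2012) separated coarse embeddability from coarse amenability.

## 2 Methodology for Constructing and Testing the Tree

Fix $N,\Lambda\ge16$ and put
$$\kappa=\kappa(N,\Lambda),\qquad L=\log\min(N,\Lambda),\qquad H=\tfrac14\log L,\qquad A=8000/\delta .$$
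Below, $\xi,\xi'\sim N(0,\mathrm I_n)$ and $U\sim\mathrm{Unif}[0,\kappa^{-1/2}]$ are independent auxiliary variables.

We first construct a stable summary of the response. Represent variable $l$ by $v_l=x_lx_l^\intercal/\sqrt2$, so that $\|v_j-v_l\|=d_{jl}$ in Frobenius norm. Let $\mathcal K$ be the convex hull of the $v_l$, and define
$$F(y)=\frac{\sum_l w_l(y)v_l}{\sum_l w_l(y)},\qquad w_l(y)=\exp\{(x_l^\intercal y)^2/8\}.$$
For each level $m=0,1,\dots$, let $t_m=2^m(\log p)^{1/2}$, $b_m=A\kappa^{1/2}t_m$ and $a_m=e^{-H}b_m$. Set
$$Z_m(y)=\frac1H\int_{a_m}^{b_m}\mathbf E_\xi\, F\Big\{\frac{s}{b_m}\,y+\Big(1-\frac{s^2}{b_m^2}\Big)^{1/2}\xi\Big\}\frac{ds}{s}. \tag{2}$$
This is an even function of $y$ with values in $\mathcal K$. It averages $F$ over versions of the data degraded to a range of lower amplitudes.

Next we partition $\mathcal K$ at random. For $z\in\mathcal K$, let $\varphi_z$ be the density of $N(6t_mz,\mathrm I)$ on the Euclidean space of symmetric matrices. Draw independent points uniformly from the region under the graph of the integrable function $\sup_{z\in\mathcal K}\varphi_z$. Let $h_m(z)\in\{1,2,\dots\}$ be the index of the first point that lies under the graph of $\varphi_z$.

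Given $h_m$, let $q_m(l)$ be the probability vector of
$$h_m\{Z_m(b_me^Ux_l+\xi')\}.$$
Draw $u_m\sim\mathrm{Unif}[1/2,3/4]$. The *level-$m$ label* of $l$ is $i$ if $q_m(l)_i>u_m$, and is $0$ if there is no such $i$. All draws are independent. The tree consists of the root and, for each $m$, the classes of variables whose labels agree at levels $0,\dots,m$.

Finally we test. Let $\widehat q_m(y,\vartheta)$ be the probability vector, given $y$ and $h_m$, of
$$h_m\big[Z_m\{\rho y+(1-\rho^2)^{1/2}\xi'\}\big],\qquad \rho=b_me^U/\vartheta .$$
Put
$$\widehat\theta=\max_l|x_l^\intercal y|,\qquad B=100\{\log(e/\alpha)\}^{1/2},\qquad \widehat\tau_m=(Bb_m/\widehat\theta)^{1/2}.$$
Call level $m$ *used* if $\widehat\tau_m\le1$, and define
$$\widehat C=\{l:\ \|\widehat q_m(y,\widehat\theta)-q_m(l)\|_2\le\widehat\tau_m\text{ for every used level }m\}. \tag{3}$$
If no level is used or $\widehat C$ is empty, nothing is significant. Otherwise the significant nodes are those containing $\widehat C$, and $\widehat G$ is the smallest of them.

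**Remark 1.** The average in (2) produces the factor $\log\log$. The variance at amplitude $s$ is governed by the decrease of $\log N_j$ near $s$. These decreases telescope, so their average over a window of logarithmic length $H$ is $O(1+\log N/H)$. Widening the window increases the bias, which we pay for through $\Lambda$.

**Remark 2.** The procedure is designed to establish the optimal order. Its constants are large, and we make no claim of computational efficiency.

## 3 Theoretical Justification

We first show that $N_j(t)$ describes what unrestricted rules can achieve.

**Proposition 1.**

*(a) For every rule $\widetilde G$, every $t>0$ and every $S\ge1$,*
$$\frac1p\sum_jN_j(\sqrt2t)\,\mathrm{Pow}_{j,t}(\widetilde G;S)^2\le2S .$$

*(b) If $t^2\ge\log p$ and $\max_jN_j(t)\le N$, there is a valid rule with $\mathrm{Pow}_{j,\theta}(\widetilde G;4N/\alpha)\ge1-\alpha$ for all $j$ and all $|\theta|\ge C_\alpha t$.*

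The next theorem gives the guarantee for our tree.

**Theorem 1.** *For every design, the procedure of Section 2 controls the familywise error rate in (1) at level $\alpha$, conditionally on all the draws that define the tree. If $t^2\ge\log p$, $N_j(t)\le N$ and*
$$\theta^2\ge C_\delta\,\kappa(N,\Lambda)\log(e/\alpha)\,t^2,$$
*then*
$$\mathrm{Pow}_{j,\theta}\{\widehat G;(\Lambda+16/\delta)N_j(t)\}\ge1-\alpha-\delta .$$

The same tree serves all locations and all amplitudes. Combining Theorem 1 with Proposition 1(a) compares it with an arbitrary competitor, which need not be valid and may know the amplitude.

**Corollary 1.** *Let $S,\Lambda\ge16$, and run the procedure with $N=2S/\delta^2$. For every design, every rule $\widetilde G$ and every $t^2\ge\log p$,*
$$\mathrm{Pow}_\theta(\widehat G;C_\delta\Lambda S)\ge\mathrm{Pow}_t(\widetilde G;S)-\alpha-2\delta\qquad\text{whenever }\theta^2\ge C_{\alpha,\delta}\,\kappa(S,\Lambda)\,t^2 .$$

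The order of $\kappa$ cannot be improved.

**Theorem 2.** *There are constants $c,N_0>0$, depending only on $(\alpha,\delta)$, with the following property. For all $N\ge N_0$ and $\Lambda\ge16$ there are a design and an amplitude $t\ge(\log p)^{1/2}$ such that:*

*(i) some valid rule satisfies $\mathrm{Pow}_{j,t}(\widetilde G;N)\ge1-\alpha$ for every $j$;*

*(ii) every hierarchical rule satisfies $\mathrm{Pow}_\theta(\widehat G;\Lambda N)\le\delta$ whenever $\theta^2\le c\,\kappa(N,\Lambda)\,t^2$.*

For a slightly smaller sample, the loss is not bounded by any function of $N$.

**Theorem 3.** *Let $\varepsilon\in(0,1)$. There are constants $c,N_0>0$, depending only on $(\alpha,\delta,\varepsilon)$, with the following property. For every $N\ge N_0$ there are designs with arbitrarily large $p$, and amplitudes $t\ge(\log p)^{1/2}$, for which (i) holds and every hierarchical rule satisfies*
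$$\mathrm{Pow}_\theta(\widehat G;p^{1-\varepsilon})\le\delta\qquad\text{whenever }\theta^2\le c\,\frac{\log N}{\log\log N}\,t^2 .$$

In both lower bounds the hierarchical rule may know $\theta$ and need not be valid. They therefore cover the procedure of Guo et al. (2021) with any linkage, group test or multiplicity correction. Whether average linkage attains the order in Corollary 1 remains open.

## 4 Statistical Applications

### 4.1 Regular correlation structures

The price is smaller when $N_l(s)$ varies slowly with $s$.

**Corollary 2.** *Let $\nu\ge0$, and suppose that $N_l(s/6)\le e^\nu N_l(s)$ for all $l$ and all $s\ge12(\log p)^{1/2}$. Run the procedure with $\kappa=1+\nu$ and $H=1$. Then Theorem 1 holds with $1+\nu$ in place of $\kappa(N,\Lambda)$, with $\Lambda=e^4$, and without the restriction $N_j(t)\le N$. If $x_j^\intercal x_l=\varrho^{|j-l|}$ with $0<\varrho<1$, the condition holds with $\nu=5$.*

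Thus a suitable tree loses only constant factors under autoregressive correlation, however close $\varrho$ is to one.

### 4.2 Several loci

Suppose the covariates form $J$ loci, each with at most one active variable, and no column lies in the span of the other loci. Projecting out the other loci and renormalising gives model (1) for each locus. Running the procedure at level $\alpha/J$ in each controls the overall familywise error rate. Theorem 1 then applies to each projected design, with $\log(eJ/\alpha)$ in place of $\log(e/\alpha)$.

### 4.3 Two active variables in one locus

No design-free upper bound is possible once two active variables can be confounded. In the next statement, validity refers to all regression vectors with at most two non-zero entries.

**Proposition 2.** *For every $k\ge2$ there are a design with $p=4k-1$ and means $\theta\mu_{ac}$, $a,c\in[k]$, each with two active variables, such that:*

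*(a) for large $\theta$, some valid rule returns a true discovery of size two with probability at least $1-\alpha$;*

*(b) for every $\theta\ne0$ and every valid hierarchical rule, the average over $(a,c)$ of $\mathbf{pr}(0<|\widehat G|\le S)$ is at most $3\alpha+3S/k$.*

## Appendix A: Proofs

We use three standard Gaussian facts.

**(G1)** If $\Delta=\|\mu-\mu'\|$, the total variation distance between $N(\mu,\mathrm I)$ and $N(\mu',\mathrm I)$ lies between $1-e^{-\Delta^2/8}$ and $\Delta/\sqrt{2\pi}$.

**(G2)** For a square-integrable Hilbert-valued $f$ and $0\le\rho\le1$,
$$\mathrm{var}\big[\mathbf E_\xi f\{\rho\xi'+(1-\rho^2)^{1/2}\xi\}\big]\le\rho^2\,\mathrm{var}f(\xi),$$
where $\mathrm{var}$ is the expected squared distance from the mean. This follows from the Hermite expansion.

**(G3)** A $\rho$-Lipschitz function of $\xi$ exceeds its mean by $u$ with probability at most $e^{-u^2/(2\rho^2)}$.

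### A.1 Proof of Theorem 1

The following lemmas are proved in Section A.3.

**Lemma 1.** *If $y=sx_j+\xi$ with $s>0$, then $\mathbf E\{w_l(y)/w_j(y)\}\le2e^{-s^2d_{jl}^2/16}$, and*
$$R_j(s):=\mathbf E\|F(y)-v_j\|^2\le\frac{32}{s^2}\{1+\log N_j(s/6)-\log N_j(s)\}.$$

**Lemma 2.** *If $N_j(t_m)\le N$, then with probability at least $1-\delta/2$ at most $(\Lambda+16/\delta)N_j(t_m)$ variables share the level-$m$ label of $j$.*

*Error control.* Condition on all $h_m$ and $u_m$. Let $e_0=\{2\log(4p/\alpha)\}^{1/2}$, so that $e_0\le Bt_0/30$. The event
$$\mathcal A_0=\{\max_l|x_l^\intercal\epsilon|\le e_0\}$$
has probability at least $1-\alpha/2$, and on it $\big|\widehat\theta-|\theta|\big|\le e_0$. If $\theta=0$, no level is used on $\mathcal A_0$, so nothing is rejected.

Let $\theta\ne0$ and $\tau_m=(Bb_m/|\theta|)^{1/2}$. Consider a level with $\tau_m^2\le2$. For $\vartheta=|\theta|$ we have
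$$\rho\le\rho_m:=eb_m/|\theta|=e\tau_m^2/B\le1/2 .$$
Given $U$, the vector $\rho y+(1-\rho^2)^{1/2}\xi'$ has law $N(\pm b_me^Ux_j,\mathrm I)$. Since $Z_m$ is even, $\mathbf E\,\widehat q_m(y,|\theta|)=q_m(j)$.

Put $\Delta_m=\|\widehat q_m(y,|\theta|)-q_m(j)\|_2$. Applying (G2) to the indicator vector of $h_m\circ Z_m$ and averaging over $U$ gives $\mathbf E\Delta_m\le\rho_m$. By (G1) and $\|\cdot\|_2\le\|\cdot\|_1$, the function $\Delta_m$ is $\rho_m$-Lipschitz in $y$. Since $\tau_m/3\ge2\rho_m$, (G3) gives
$$\mathbf{pr}(\Delta_m>\tau_m/3)\le\exp\{-\tau_m^2/(72\rho_m^2)\}\le\exp\{-B^2/(600\tau_m^2)\}.$$
The numbers $\tau_m^2$ double from one level to the next. These probabilities therefore sum to at most $\sum_{i\ge0}(\alpha/e)^{8\cdot2^i}\le\alpha/2$. Let $\mathcal A$ be the intersection of $\mathcal A_0$ with the events $\{\Delta_m\le\tau_m/3\}$ over all levels with $\tau_m^2\le2$. Then $\mathbf{pr}(\mathcal A)\ge1-\alpha$.

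On $\mathcal A$, a used level satisfies $\widehat\theta\ge Bb_m\ge2e_0$, and hence $\tau_m^2\le2\widehat\tau_m^2\le2$. The vector $\widehat q_m(y,\vartheta)$ depends on $\vartheta$ only through the law of $\log\rho$, which is uniform on an interval of length $\kappa^{-1/2}$. Thus
$$\|\widehat q_m(y,\widehat\theta)-\widehat q_m(y,|\theta|)\|_2\le2\kappa^{1/2}\big|\log(|\theta|/\widehat\theta)\big|\le\frac{4\kappa^{1/2}e_0}{\widehat\theta}\le\frac{4\widehat\tau_m^2}{30A}\le\frac{\widehat\tau_m}2 .$$
Also $\Delta_m\le\tau_m/3\le\widehat\tau_m/2$. So $j\in\widehat C$ on $\mathcal A$, and every significant node contains $j$.

*Power.* Choose $m$ with $t\le t_m<2t$. Then $N_j(t_m)\le N_j(t)\le N$. For large enough $C_\delta$, the hypothesis gives $\tau_m\le\delta/200$ and $|\theta|\ge2e_0$. On $\mathcal A$, all levels $i\le m$ then have $\widehat\tau_i\le\sqrt2\tau_i\le1$ and are used. By (3), every $l\in\widehat C$ satisfies
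$$\|q_i(l)-q_i(j)\|_\infty\le2\widehat\tau_i\le3\tau_i\qquad(i\le m).$$
Consequently $l$ and $j$ have the same level-$i$ label, unless $u_i$ is within $3\tau_i$ of the largest entry of $q_i(j)$. The probability that this exception occurs at some $i\le m$ is at most
$$24\sum_{i\le m}\tau_i\le82\tau_m\le\delta/2 .$$
Otherwise $\widehat C$, and hence $\widehat G$, lies in the level-$m$ node of $j$. Lemma 2 bounds the size of that node. ∎

### A.2 Proofs of Theorems 2 and 3

A *lattice graph of side $M$* has a vertex set $V\subseteq\{0,\dots,M\}^{\mathcal I}$, for a finite set $\mathcal I$, and each of its edges joins two points at Euclidean distance one. Its Laplacian $\mathcal L$ is given by $f^\intercal\mathcal Lf=\sum_{a\sim a'}\{f(a)-f(a')\}^2$, with each edge counted once. Put
$$\Gamma(K)=\max_{a\in V}\sum_{a'\in V}e^{-\|a-a'\|^2/K}.$$

The next two lemmas are also proved in Section A.3. The first turns a graph into a design.

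**Lemma 3.** *Suppose $\Gamma(4)\le C_0$. Put $c_0=e^{-1}C_0^{-2}$ and $Q=e^{-c_0\mathcal L}$. For all integers $D,r\ge1$ and all $K\ge1$, there are a design with $p=r|V|^D$ and an amplitude $t\ge(\log p)^{1/2}$ such that $\max_jN_j(t)\le r\Gamma(K)^D$. Moreover, every hierarchical rule satisfies, for $\theta^2\le Kt^2$ and $S\ge1$,*
$$\mathrm{Pow}_\theta(\widehat G;S)^2\le\sup\Big\{\frac{\langle f,Q^{\otimes D}f\rangle_\mu}{\mu(f)}:\ f:V^D\to[0,1],\ 0<\mu(f)\le\frac Sp\Big\}, \tag{4}$$
*where $\mu$ is the uniform distribution on $V^D$.*

The second supplies graphs with few points in any small Euclidean ball, on which a random walk nevertheless spreads quickly.

**Lemma 4.** *There is an absolute constant $C_2$, and for each $\varepsilon\in(0,1)$ a constant $\eta\in(0,1)$, with the following property. For each $K\ge4$ there are $M\le C_2K^{1/2}$ and arbitrarily large lattice graphs of side $M$ such that:*

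*(a) $\Gamma(K')\le C_2K'^{1/2}$ for $1\le K'\le K$;*

*(b) all entries of $e^{-T\mathcal L}$ are at most $|V|^{\varepsilon/2-1}$, where $T=\eta^{-1}M^2\log|V|$.*

*Proof of Theorem 3.* Apply Lemma 3 to the graphs of Lemma 4, with $r=1$ and $C_0=2C_2$. Let $T'=T/c_0\ge1$, and let $f$ be admissible in (4) with $S=p^{1-\varepsilon}$. Thus $\|f\|_2^2\le\|f\|_1\le p^{1-\varepsilon}$ in counting measure. Jensen's inequality for the spectral measure of $f$, followed by Lemma 4(b), gives
$$f^\intercal Q^{\otimes D}f\le\|f\|_2^{2(1-1/T')}\{f^\intercal(e^{-T\mathcal L})^{\otimes D}f\}^{1/T'}\le\|f\|_1\big(p^{\varepsilon/2-1}\|f\|_1\big)^{1/T'}.$$
So the right side of (4) is at most
$$p^{-\varepsilon/(2T')}=\exp\{-\varepsilon c_0\eta D/(2M^2)\}.$$
This is at most $\delta^2$ for some $D\le C_{\delta,\varepsilon}K$. For that $D$,
$$\max_jN_j(t)\le(C_2K^{1/2})^D\le\exp(C'_{\delta,\varepsilon}K\log K).$$
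Take $K=c'\log N/\log\log N$ with $c'$ small. For large $N$ we have $K\ge4$, and the last bound is at most $\alpha N/4$. Proposition 1(b) gives (i) at amplitude $C_\alpha t$. Taking this as the amplitude in the theorem changes only the constant $c$. ∎

*Proof of Theorem 2.* If $\log\Lambda\ge(\log N)^{1/2}$, then $\kappa(N,\Lambda)\le2\log N/\log\log N$. The claim follows from Theorem 3 with $\varepsilon=1/2$ and $p\ge(\Lambda N)^2$.

Otherwise, take the path $V=\{0,\dots,M\}$ with $M=\lceil(\log\Lambda)^{1/2}\rceil$. Here $\Gamma(4)\le5$. Under the uniform law $\mu$ on $V$,
$$\mathrm{Ent}(f^2)\le\frac{\mathrm{var}(f^2)}{\mu(f^2)}\le2(\max f-\min f)^2\le4M^2\langle f,\mathcal Lf\rangle_\mu .$$
The first inequality uses $\log x\le x-1$. The second uses the two-copy formula for the variance, and the third is Cauchy–Schwarz along the path.

We use the following results (Diaconis and Saloff-Coste, 1996, Section 3). An inequality $\lambda\,\mathrm{Ent}(f^2)\le\langle f,\mathcal Lf\rangle_\mu$ passes to products with the same $\lambda$, the generators being summed. For a reversible chain it implies that $e^{-s\mathcal L}$ is a contraction from $L^2$ to $L^q$, where $q=1+e^{4\lambda s}$.

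By duality, with $\lambda=1/(4M^2)$ and $s=c_0/2$, every $f:V^D\to[0,1]$ satisfies
$$\langle f,Q^{\otimes D}f\rangle_\mu\le\|f\|_{L^{q'}}^2\le\mu(f)^{2/q'}\le\mu(f)^{1+c_0/(8M^2)}, \tag{5}$$
since the conjugate exponent has $2/q'=1+\tanh\{c_0/(4M^2)\}$.

For a large constant $A_1=A_1(\alpha,\delta)$, set
$$D=\Big\lfloor\frac{\log(\alpha N/4)}{\log(M+1)}\Big\rfloor,\qquad K=D/A_1 .$$
For large $N$, we have $K\ge c\,\kappa(N,\Lambda)$ and $K\ge M^2$. The mean of $(a-a')^2$ over $a'\in V$ is at least $M^2/12$, and $e^{-x}\le1-x/2$ on $[0,1]$. Therefore
$$\Gamma(K)^D\le N_1:=(M+1)^De^{-A_1M^2/24}\le\alpha N/4 .$$
Apply Lemma 3 with $r=\lfloor\alpha N/(4N_1)\rfloor$. Then $\max_jN_j(t)\le\alpha N/4$, which gives (i) at amplitude $C_\alpha t$ as before. Also $p\ge(\alpha N/8)e^{A_1M^2/24}$ and $\Lambda\le e^{M^2}$, so $\Lambda N/p\le e^{-A_1M^2/48}$ for large $A_1$. By (5), the right side of (4) is at most $e^{-c_0A_1/384}$, which is at most $\delta^2$ for large $A_1$. ∎

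### A.3 Proofs of Lemmas 1–4

*Proof of Lemma 1.* Write $d=d_{jl}$ and $J_l=x_lx_l^\intercal-x_jx_j^\intercal$. This matrix has rank at most two, its non-zero eigenvalues are $\pm d$, and $\|J_lx_j\|=d$. Now
$$8\log(w_l/w_j)=-s^2d^2+2s\,x_j^\intercal J_l\xi+\xi^\intercal J_l\xi . \tag{6}$$
By Cauchy–Schwarz,
$$\mathbf E(w_l/w_j)\le e^{-s^2d^2/8}\,e^{s^2d^2/16}\,(1-d^2/4)^{-1/4}\le2e^{-s^2d^2/16}.$$

With $\lambda=s^2/32$, Jensen's inequality under the weights $w_l$ gives
$$\lambda\|F(y)-v_j\|^2\le\log\sum_l\frac{w_l}{w_j}e^{\lambda d_{jl}^2}-\log\sum_l\frac{w_l}{w_j}.$$
By concavity of the logarithm, the first term has expectation at most $\log\{2N_j(s/6)\}$. The right side of (6) has mean $-s^2d^2$. By convexity of the log-sum-exp function, the second logarithm therefore has expectation at least $\log N_j(s)$. ∎

*Proof of Lemma 2.* Drop the subscript $m$. We have $h(z)=h(z')$ exactly when the first point under either density lies under both. This has probability $(1-\mathrm{TV})/(1+\mathrm{TV})$, where $\mathrm{TV}$ is the total variation distance between $\varphi_z$ and $\varphi_{z'}$. By (G1),
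$$\mathbf{pr}\{h(z)\ne h(z')\}\le6t\|z-z'\|,\qquad \mathbf{pr}\{h(z)=h(z')\}\le e^{-4t^2\|z-z'\|^2}. \tag{7}$$

Let $Y_l=Z(be^Ux_l+\xi')$. Given $U=u$, the argument of $F$ in (2) has law $N(se^ux_l,\mathrm I)$. Put $z_j(u)=\mathbf E(Y_j\mid U=u)$ and $z_j=z_j(0)$.

We first bound the bias. Since $\log L\le L^{1/2}$,
$$a^2=\frac{A^2t^2\log N}{L^{1/2}\log L}\ge\frac{A^2t^2\log N}{L}\ge A^2t^2 .$$
The triangle inequality gives $N_l(\sqrt2t)\le e^{2t^2d_{jl}^2}N_j(t)$. As $a/6\ge\sqrt2t$, Lemma 1 yields
$$R_l(s)\le\frac{64}{a^2}(\log N+t^2d_{jl}^2)\qquad(s\ge a). \tag{8}$$
By Jensen's inequality,
$$\mathbf E\|Y_l-v_l\|^2\le\frac{64}{A^2}\Big(\frac L{t^2}+d_{jl}^2\Big),\qquad\|z_j-v_j\|^2\le\frac{64L}{A^2t^2}. \tag{9}$$

We next bound the fluctuation. By Jensen's inequality, (G2) and Lemma 1,
$$\mathrm{var}(Y_j\mid U=u)\le\frac1H\int_a^b\frac{s^2}{b^2}R_j(se^u)\frac{ds}s\le\frac{32}{b^2}\Big(1+\frac{\log6\,\log N}{H}\Big)\le\frac{288}{A^2t^2}.$$
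The middle step telescopes. For the non-negative, non-increasing function $g=\log N_j$ and any $a'<b'$,
$$\int_{a'}^{b'}\{g(s/6)-g(s)\}\frac{ds}s\le g(a'/6)\log6 .$$
The last step uses $\log N=4\kappa H$ and $\kappa\ge1$.

Changing $u$ shifts the window of integration. Hence, by (8),
$$\|z_j(u)-z_j\|\le\frac{2u}H\sup_{s\ge a}R_j(s)^{1/2}\le\frac{16(\log N)^{1/2}}{\kappa^{1/2}Ha}=\frac{64L^{1/4}}{At(\log N)^{1/2}}\le\frac{64}{At}.$$
Together these bounds give
$$\mathbf E\|Y_j-z_j\|\le81/(At). \tag{10}$$

Let $i^*=h(z_j)$. By (7) and (10), $\mathbf E\{1-q(j)_{i^*}\}\le486/A$. Since $u_m\le3/4$, Markov's inequality shows that $j$ has label $i^*$ with probability at least $1-1944/A\ge1-\delta/4$.

At most $e^LN_j(t)\le\Lambda N_j(t)$ variables satisfy $t^2d_{jl}^2<L$. For any other $l$, (9) gives $\|z_j-v_j\|\le d_{jl}/4$ and
$$\mathbf{pr}(\|Y_l-z_j\|<d_{jl}/2)\le\mathbf{pr}(\|Y_l-v_l\|>d_{jl}/4)\le2048/A^2\le1/4 .$$
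If such an $l$ has label $i^*$, then
$$\mathbf{pr}\{h(Y_l)=i^*,\ \|Y_l-z_j\|\ge d_{jl}/2\mid h\}>1/4 .$$
By (7) and Markov's inequality, this happens with probability at most $4e^{-t^2d_{jl}^2}$. The number of these variables with label $i^*$ therefore has mean at most $4N_j(t)$. It exceeds $16N_j(t)/\delta$ with probability at most $\delta/4$. ∎

*Proof of Lemma 3.* Map $a\in V$ to
$$\phi(a)=M\Big(\cos\frac{\pi a_e}{2M},\ \sin\frac{\pi a_e}{2M}\Big)_{e\in\mathcal I}.$$
These vectors have non-negative entries and a common norm, and
$$\sqrt2\,\|a-a'\|\le\|\phi(a)-\phi(a')\|\le(\pi/2)\|a-a'\|.$$
For each $(a^1,\dots,a^D)\in V^D$, include $r$ copies of the column
$$\theta_*^{-1}\big((K\log p)^{1/2},\phi(a^1),\dots,\phi(a^D)\big),$$
where $\theta_*$ makes it a unit vector. Put $t=\theta_*/K^{1/2}$, so that $t^2\ge\log p$. All correlations are non-negative. Thus, for columns $j$ and $l$ indexed by $(a^i)$ and $(a'^i)$,
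$$\theta_*^2d_{jl}^2\ge\theta_*^2\|x_j-x_l\|^2/2\ge\sum_i\|a^i-a'^i\|^2 .$$
This proves $N_j(t)\le r\Gamma(K)^D$.

Data at any amplitude $|\theta|\le\theta_*$ can be simulated from data at $\theta_*$, so it suffices to treat $\theta_*$. Let $\psi_a$ be the density of $N(\phi(a),\mathrm I)$. Put $\Psi=\sum_a\psi_a$ and $P(a,a')=\int\psi_a\psi_{a'}/\Psi$. The matrix $P$ is symmetric, stochastic and positive semidefinite. We have
$$\int(\psi_a\Psi)^{1/2}\le\sum_{a'}\int(\psi_a\psi_{a'})^{1/2}\le\Gamma(4)\le C_0 .$$
For adjacent $a,a'$, Hölder's inequality then gives
$$e^{-\pi^2/36}\le\int\psi_a^{2/3}\psi_{a'}^{1/3}\le P(a,a')^{1/3}C_0^{2/3}.$$
Hence $P(a,a')\ge c_0$, and $0\preceq P\preceq\mathrm I-c_0\mathcal L\preceq Q$. It follows that $P^{\otimes D}\preceq Q^{\otimes D}$.

Give $j$ the uniform prior and condition on the tree. Its maximal nodes of size at most $S$, say $G_1,G_2,\dots$, are disjoint. A successful rule identifies the one containing $j$. Its success probability is therefore at most
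$$\mathbf E\max_i\mathbf{pr}(j\in G_i\mid y)\le\Big\{\sum_i\mathbf E\,\mathbf{pr}(j\in G_i\mid y)^2\Big\}^{1/2}=\Big\{\sum_i\langle f_i,P^{\otimes D}f_i\rangle_\mu\Big\}^{1/2}.$$
Here $f_i$ records, for each point of $V^D$, the fraction of its $r$ copies that lie in $G_i$. Since $\mu(f_i)\le S/p$ and $\sum_i\mu(f_i)\le1$, (4) follows. ∎

*Proof of Lemma 4.* Lubotzky, Phillips and Sarnak (1988) construct connected 6-regular graphs on arbitrarily large numbers $k$ of vertices, with girth at least $c\log k$ and Laplacian spectral gap at least $6-2\sqrt5>1$. Take such a base graph, with edge set $\mathcal I$ and a distinguished vertex $o$.

*Construction.* Identify edge sets with elements of $\mathbb F_2^{\mathcal I}$. Let $\mathcal Z$ be the cycle space, so that $|\mathcal Z|=2^{2k+1}$. Say that an edge set $\omega$ *lies over* $u\ne o$ if its odd-degree vertices are exactly $o$ and $u$. Say that it lies over $o$ if $\omega\in\mathcal Z$. The sets lying over a given vertex form a coset of $\mathcal Z$.

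If $\omega$ lies over $u$ and $e=uv$, join $\omega$ to $\omega+1_e$, which lies over $v$. This defines the homology cover. Let $V$ consist of the integer points on the segments from $M\omega$ to $M(\omega+1_e)$, with consecutive points adjacent. Then $|\mathcal Z|\le|V|\le3kM|\mathcal Z|$.

*Part (a).* Fix $\omega$ over $u$. If another vertex $\omega'$ of the cover differs from it in $i$ coordinates, then $\omega+\omega'$ splits into a possibly empty path starting at $u$ and at most $i/(c\log k)$ cycles. It is determined by $i$ steps, by marks showing where cycles begin, and by the starting vertices of the cycles. So the number of such $\omega'$ is at most
$$6^i\,2^i\,k^{i/(c\log k)}=C_1^i$$
for an absolute constant $C_1$.

A point on a segment at $\omega$ and a point on a segment at $\omega'$ differ by $M$ in at least $i-2$ coordinates other than their free ones. Summing over the six segments at $\omega'$, and over the free coordinate of each, gives
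$$\Gamma(K')\le6\{1+(\pi K')^{1/2}\}\sum_{i\ge0}C_1^i\,e^{-M^2(i-2)_+/K'}.$$
Choosing $M=\lceil\{K\log(2C_1)\}^{1/2}\rceil$ proves (a).

*Part (b).* An element $z\in\mathcal Z$ acts on $V$ by the reflections $a_e\mapsto M-a_e$, $e\in z$. This action is by graph automorphisms. It is free, because a non-zero $z$ has at least three edges and each point of $V$ has at most one coordinate outside $\{0,M\}$. Hence $\mathbb R^V$ splits into $\mathcal L$-invariant subspaces indexed by the characters of $\mathcal Z$. The orthogonal projection on each has all diagonal entries equal to $1/|\mathcal Z|$.

Every character has the form $\chi(z)=\prod_{e\in z}\chi_e$ for a signing $(\chi_e)\in\{\pm1\}^{\mathcal I}$. Multiplying each $\chi_{uv}$ by $s_us_v$, for any vertex signs $s$, leaves the character unchanged. Call a character *exceptional* if it has a signing with at most $5000\eta k$ negative edges. Fix $\eta\le1/200$ so small that the number of exceptional characters is at most
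$$\sum_{i\le5000\eta k}\binom{3k}i\le|\mathcal Z|^{\varepsilon/4}.$$

We claim that $\mathcal L\succeq\eta M^{-2}\mathrm I$ on the subspace of every non-exceptional character. Suppose that $f\ne0$ in the subspace of $\chi$ satisfies $f^\intercal\mathcal Lf\le\eta M^{-2}\|f\|^2$. Define $g_u=f(M\omega)\prod_{e\in\omega}\chi_e$ for any $\omega$ over $u$. This does not depend on the choice of $\omega$.

The $|\mathcal Z|$ segments over a base edge $e=uv$ carry the same values of $f$ up to sign. Let $\mathcal E_e$ be the sum of squared increments along one of them, and put $\mathcal E=\sum_e\mathcal E_e$. Then $f^\intercal\mathcal Lf=|\mathcal Z|\mathcal E$. Cauchy–Schwarz along each segment gives
$$(g_u-\chi_eg_v)^2\le M\mathcal E_e,\qquad\|f\|^2\le|\mathcal Z|\,(24M\|g\|^2+4M^2\mathcal E).$$
It follows that $M\mathcal E\le48\eta\|g\|^2$ and that $g\ne0$. Normalising $\|g\|^2=k$, we obtain
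$$\sum_{e=uv}(g_u-\chi_eg_v)^2\le48\eta k. \tag{11}$$

Let $\bar g$ be the mean of the $|g_u|$. Since $\big||g_u|-|g_v|\big|\le|g_u-\chi_eg_v|$, the spectral gap and (11) give $\sum_u(|g_u|-\bar g)^2\le48\eta k$. Thus $\bar g\ge3/4$, and at most $768\eta k$ vertices have $|g_u|<1/2$. These vertices meet at most $4608\eta k$ edges. Every other edge with $\chi_e\,\mathrm{sign}(g_ug_v)=-1$ contributes at least one to (11). So $\chi$ has a signing with at most $(4608+48)\eta k$ negative edges and is exceptional. This proves the claim.

Let $\Pi$ be the projection on the sum of the exceptional subspaces. The claim gives $e^{-T\mathcal L}\preceq\Pi+|V|^{-1}\mathrm I$. The diagonal entries of $e^{-T\mathcal L}$ are therefore at most $2|\mathcal Z|^{\varepsilon/4-1}$, which is at most $|V|^{\varepsilon/2-1}$ for large $k$. No entry of a positive semidefinite matrix exceeds its largest diagonal entry. ∎

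### A.4 Proofs of the Propositions and Corollaries

*Proof of Proposition 1.* For (a), let $\mathcal S_j=\{j\in\widetilde G,\ |\widetilde G|\le S\}$. For one choice of sign, $\|x_j\mp x_l\|^2\le2d_{jl}^2$. Cauchy–Schwarz with the Gaussian likelihood ratio gives
$$e^{-2t^2d_{jl}^2}\,\mathbf{pr}_{j,t}(\mathcal S_j)^2\le\mathbf{pr}_{l,t}(\mathcal S_j)+\mathbf{pr}_{l,-t}(\mathcal S_j).$$
Sum over $j$ and $l$, using $\sum_j1_{\mathcal S_j}\le S$.

For (b), return nothing if $\widehat\theta\le4t+e_0$. Otherwise return
$$\Big\{l:\ w_l\ge\frac{\alpha}{4N}\sum_iw_i\Big\},$$
which has at most $4N/\alpha$ elements. On $\mathcal A_0$, nothing is returned when $|\theta|<4t$, and the list is returned when $|\theta|>4t+2e_0$. When $|\theta|\ge4t$, Lemma 1 gives $\mathbf E\sum_lw_l/w_j\le2N$, so the list omits $j$ with probability at most $\alpha/2$. Finally, $4t+2e_0<C_\alpha t$ for a suitable $C_\alpha$. ∎

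*Proof of Corollary 1.* Let $\mathcal J=\{j:N_j(\sqrt2t)\le N\}$. By Proposition 1(a) and Cauchy–Schwarz,
$$\frac1p\sum_{j\notin\mathcal J}\mathrm{Pow}_{j,t}(\widetilde G;S)\le(2S/N)^{1/2}=\delta .$$
Hence $|\mathcal J|/p\ge\mathrm{Pow}_t(\widetilde G;S)-\delta$. Apply Theorem 1, with $\sqrt2t$ in place of $t$, to each $j\in\mathcal J$, and use $\kappa(N,\Lambda)\le C_\delta\kappa(S,\Lambda)$. ∎

*Proof of Corollary 2.* Lemma 1 now gives $R_l(s)\le32e^2/(At_m)^2$ for every $l$ and $s\ge a_m$. This implies (9) with $L=4$, and (10) follows by the triangle inequality. The remainder of the proof of Lemma 2 and the proof of Theorem 1 are unchanged.

In the autoregressive case, $d_{jl}^2=1-e^{-\lambda|j-l|}\le\lambda|j-l|$ with $\lambda=-2\log\varrho$. The terms of $N_l(s/6)$ with $d_{jl}^2\ge1/4$ sum to at most one. Each remaining term is at most $\exp(-s^2\lambda\lfloor|j-l|/72\rfloor)$, so those on either side of $l$ sum to at most $72N_l(s)$. Thus $N_l(s/6)\le145N_l(s)\le e^5N_l(s)$. ∎

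*Proof of Proposition 2.* Up to normalisation, take the columns
$$(a,1,0),\qquad(c,0,1),\qquad(b,1,1)\qquad(a,c\in[k],\ 2\le b\le2k),$$
and let $\mu_{ac}=(a,1,0)+\sqrt2\,(c,0,1)$. A plane spanned by two columns has an integer normal vector. It therefore contains $\mu_{ac}$ only if it contains both $(a,1,0)$ and $(c,0,1)$. That plane contains exactly one further column, $(a+c,1,1)$. So the supports of size at most two that represent $\mu_{ac}$ are the three pairs from this triple.

For (a), retain the supports of size at most two whose span is within squared distance $\chi^2_{3,1-\alpha}$ of $y$. Return a smallest set meeting all of them, or nothing if there is no such set. On the event $\|\epsilon\|^2\le\chi^2_{3,1-\alpha}$ the true support is retained, so the rule is valid. For large $\theta$, on the same event exactly the three pairs are retained, and the output has size two.

For (b), apply validity to each of the three representations. Except with probability $3\alpha$, a non-empty output contains two members of the triple. For a fixed tree, the maximal nodes of size at most $S$ are disjoint. Under uniform $(a,c)$, each member of the triple is uniform on $k$ columns given the first member, and likewise given the second. Hence two members share such a node with probability at most $3S/k$. ∎
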